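# A Folk Theorem for Adaptive Trading in Whole Shares

Claude

*Autonomous unpublished manuscript*

## Abstract

Traders who build positions in the same stock jointly pay least by trading at a constant rate, but each is tempted to trade ahead of the others. We ask whether they can resist this temptation within a single trading window that has a known deadline. We work in the whole-share trading game of Kearns and Shi, without per-period trading limits, and let a fixed number of traders observe and react to one another's past trades. Writing $V$ for the net volume and $T$ for the number of periods, we assume that $V$ is large and that the permanent impact coefficient satisfies $V^{-\varepsilon_0}\le\kappa\le\min\{1,K/T\}$, for a fixed $K$ and a small constant $\varepsilon_0>0$.

With divisible shares, this game has a single subgame-perfect equilibrium, which is competitive. With whole shares, we prove a folk theorem: once $T\gg\log\log V$, exact subgame-perfect equilibria approximate every division of the gains from cooperation. No repetition or shared randomness is needed. The threshold is sharp: all equilibria are nearly competitive when $T\le\log_2\log_2V-\omega(1)$, and this fails when $T\ge(1+\eta)\log_2\log_2V$ for any fixed $\eta>0$. For $T\gg\log\log V$ we also determine the efficiency loss of the best equilibrium, including its leading constant.

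## 1 Introduction

Large orders are executed in pieces over a fixed window, and the algorithms that execute them affect one another through prices. When several traders build positions in one stock, their total cost is lowest if the aggregate order flow is constant. However, each would like to buy before the others have moved the price, and the resulting race is expensive. Whether trading algorithms can tacitly call off this race matters both to those who pay execution costs and to those who regulate markets.

Kearns and Shi (2025) turned the position-building model of Chriss (2024) into a game with discrete periods and whole shares. They study static schedules, suggest that correlation among traders can act as collusion, and list adaptive strategies as their first open direction. Meanwhile, simulations have found reinforcement learners that beat the Nash cost of execution and punish deviations within a single window (Lillo and Macrì, 2024; Koulouris and Campajola, 2026a,b).

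The usual theoretical answer is that such behavior cannot be an equilibrium. The deadline is known, so cooperation unravels by backward induction. This is correct for divisible shares, and one might expect rounding to whole shares to be harmless for large orders. We show that rounding changes the answer.

Let $V_i$ be the target of trader $i$, of either sign, and put $V=\sum_iV_i$ and $L=\log_2\log_2V$. Up to rounding, each trader can secure a certain cost whatever the others do. Let $\Delta$ be the amount by which the sum of these costs exceeds the social optimum, so that $\Delta$ is the total gain from cooperation. We fix the number of traders $n\ge2$, assume that past trades are observed and trade sizes are unrestricted, and take $V$ large with $V^{-\varepsilon_0}\le\kappa\le\min\{1,K/T\}$ (Assumption 2.3). Our results are the following.

- **A folk theorem.** The set of subgame-perfect cost vectors is within Hausdorff distance $O((L/T)^3+1/T)\,\Delta$ of an explicit simplex. This simplex consists of all the ways to distribute at most $\Delta$ among the traders (Theorem 6.1).

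- **The loss of the best equilibrium.** If $T/L\to\infty$, the lowest total cost in equilibrium exceeds the social optimum by
$$(1+o(1))\,\frac{(n-1)^2}{12(n+1)^2}\Big(\frac{\kappa V}{T}\Big)^2L^3 .$$
This is the loss from cooperating until $L$ periods remain and then competing (Theorem 6.2).

- **A sharp threshold.** If $L-T\to\infty$, every equilibrium has the costs of the divisible game, up to $o(\Delta)$ (Theorem 4.3). If $T\ge(1+\eta)L$ for a fixed $\eta>0$, equilibrium costs vary by a constant fraction of $\Delta$ (Corollary 6.3).

- **Both ingredients are needed.** A constant fraction of $\Delta$ is lost if shares are divisible. The same is true if schedules are static, even when they are correlated (Section 4).

The construction has three steps. First, the equilibria of the last two periods depend on a residue modulo $n+1$, which determines how many traders get to round in their own favor. Two traders can randomize this residue in equilibrium, and the choice of who rounds then gives a small credible threat against everyone. Second, each earlier period raises the relative size of this threat to roughly its square root. Third, subgame perfection requires punishments at all states, including those with so little volume left that rounding dominates. We bound profits at those states without solving for their equilibria.

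### 1.1 Related Work

Equilibria in static schedules with divisible shares are studied by Carlin, Lobo and Viswanathan (2007), Schied and Zhang (2017) and Chriss (2024). Hossain et al. (2026) prove uniqueness and efficient computability in a general Bayesian version. For adaptive strategies, Micheli, Muhle-Karbe and Neuman (2023) and Fiechtner and Blanchet (2026) construct affine closed-loop equilibria in related continuous models. The former find that adaptivity moves play only modestly toward the social optimum. Carlin et al. do obtain cooperation, but by repeating the whole trading game indefinitely. We know of no earlier folk theorem for a single finite-horizon execution game.

We use several ideas from repeated games. Benoît and Krishna (1985) showed that multiple equilibrium payoffs at the end of a finitely repeated game can support cooperation earlier. Marlats (2015) extends this to stochastic games, assuming such multiplicity and an asymptotic independence of the initial state. In our game the remaining volumes determine the stakes, and the multiplicity has to be constructed. The strong amplification of small terminal incentives in smooth games is due to Chou and Geanakoplos (1988) and Conlon (1996). They supply those incentives through commitment or approximate optimization, whereas our equilibria are exact equilibria of the unmodified game. Our punishments follow the stick-and-carrot scheme of Abreu (1986).

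## 2 Model and Preliminaries

**The trading game.** There are $n$ players and $T$ periods. In period $t$, player $i$ buys $x_i(t)\in\mathbb Z$ shares, where negative values are sales. Her last trade is forced by the requirement $\sum_tx_i(t)=V_i$. Write $X(t)=\sum_ix_i(t)$. Throughout, a subscript $-i$ on a total omits the term of player $i$.

**Definition 2.1 (Cost of Trading; Kearns and Shi, 2025).** The cost of player $i$ is
$$c_i=\sum_{t=1}^Tx_i(t)\Big(X(t)+\kappa\sum_{t'<t}X(t')\Big).$$

**Definition 2.2 (Adaptive Strategies and Equilibrium).** An adaptive strategy maps each history of all players' trades to a finitely supported distribution over the next trade. Players move simultaneously and randomize independently. A profile is a *subgame-perfect equilibrium* (SPE) if, after every history, no player can lower her expected cost by deviating.

A *state* $(\tau,q)$ records the number $\tau$ of periods left, called its *level*, and the remaining volumes $q\in\mathbb Z^n$. Put $Q=\sum_iq_i$. Up to additive constants, the subgame at this state is the trading game with horizon $\tau$ and targets $q$, and we identify the two. An SPE consists of a continuation SPE for each first-period outcome, together with a Nash equilibrium of the resulting one-period game.

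**Benchmarks.** Let $\alpha=1-\kappa/2$. Summing the costs gives
$$\sum_ic_i=\mathrm{OPT}+\alpha\sum_t\big(X(t)-V/T\big)^2,\qquad \mathrm{OPT}=\Big(\frac\alpha T+\frac\kappa2\Big)V^2. \tag{1}$$
We call the second term the *waste*. Whole-share schedules can achieve waste at most $T/4$. Next define
$$s_\tau=\sum_{k=0}^{\tau-1}(1-\kappa)^k,\qquad w_\tau=s_\tau s_{\tau-1},\qquad \Delta=\frac{V^2}{s_T}-\mathrm{OPT}.$$
We will see that player $i$ can secure the cost $V_iV/s_T$, up to rounding. The natural candidate for the set of equilibrium costs is therefore the simplex
$$\mathcal F=\Big\{c\in\mathbb R^n:\ c_i\le V_iV/s_T\text{ for all }i,\quad \sum_ic_i\ge\mathrm{OPT}\Big\}.$$

**Scaling.** Constant order flow incurs about $V^2/T$ in temporary impact and $\kappa V^2/2$ in permanent impact. The two are comparable, as in the continuous-time model, when $\kappa=\Theta(1/T)$. The following assumption covers this case and is in force throughout.

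**Assumption 2.3.** The numbers $n\ge2$ and $K>0$ are fixed, and
$$T\ge2,\qquad V\ge V_0,\qquad V^{-\varepsilon_0}\le\kappa\le\min\{1,K/T\}.$$
Here $\varepsilon_0\in(0,1/100]$ is chosen in Section 5.4 and $V_0$ is sufficiently large. Both depend only on $n$ and $K$.

Negative net volume is symmetric, since negating all trades preserves costs. Unless stated otherwise, implicit constants depend only on $n$ and $K$. We often use that $T\le KV^{\varepsilon_0}$, that $w_\tau$ is nondecreasing, and that $\Omega(\tau)\le s_\tau\le\tau$ for $\tau\le T$.

## 3 A Reduction to Cournot Competition

A change of variables turns the trading game into a Cournot game in which today's output lowers tomorrow's demand. At state $(\tau,q)$, define the *intercept* $a$ and the *profit* $\pi_i$ by
$$a=\kappa Q/s_\tau,\qquad \pi_i=q_iQ/s_\tau-c_i.$$
Profits vanish at level 1. For a strategy profile, $\pi_i$ denotes expected profit. The initial intercept is $a_T=\kappa V/s_T$.

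If player $i$ leaves $q_i'$ shares for later, call
$$u_i=q_i/s_\tau-q_i'/s_{\tau-1}$$
her *quantity*, and let $U=\sum_iu_i$. Her feasible quantities form a grid of spacing $1/s_{\tau-1}\le1$.

**Lemma 3.1.** *For $\tau\ge2$, the intercept $a'$ and profits $\pi'_i$ at the next state satisfy*
$$a'=a-\kappa U,\qquad \pi_i=w_\tau u_i(a-U)+\pi_i'.$$
*This also holds for real-valued trades.*

*Proof.* The first identity is immediate. Let $x_i=q_i-q_i'$ and $X=Q-Q'$. Player $i$ pays $x_iX$ now, and permanent impact adds $\kappa q_i'X$ to her later cost. Using $s_\tau=1+(1-\kappa)s_{\tau-1}$,
$$w_\tau u_i(a-U)=(s_{\tau-1}q_i-s_\tau q_i')\Big(\frac{Q'}{s_{\tau-1}}-\frac{(1-\kappa)Q}{s_\tau}\Big)=\frac{q_iQ}{s_\tau}-\frac{q_i'Q'}{s_{\tau-1}}-(x_i+\kappa q_i')X.\qquad\square$$

Thus individual volumes matter only through the offsets of the grids. With divisible shares, always choosing $u_i=0$ guarantees zero profit.

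To describe the profit of a cartel, set $G_1=0$ and
$$G_\tau=\max_{Z\in\mathbb R}\big[w_\tau Z(1-Z)+G_{\tau-1}(1-\kappa Z)^2\big],$$
with maximizer $Z^m_\tau$.

**Lemma 3.2.**

*(a) We have $2\kappa G_\tau\le w_\tau$. For $2\le\tau\le T$, also $Z_\tau^m\in[0,1/2]$ and $\Omega(\tau^3)\le G_\tau\le\tau^3/12$.*

*(b) On every path from $(\tau,q)$, the total profit is $G_\tau a^2$ minus the waste. In particular, $\Delta=G_Ta_T^2=\Theta(\kappa^2TV^2)$.*

*(c) Every SPE at $(\tau,q)$ has $-\tau\le\pi_i\le G_\tau a^2+n\tau$.*

*Proof.* (a) Inductively $2\kappa G_{\tau-1}\le w_\tau$, so the maximand is at most $w_\tau(1/(2\kappa)-\alpha Z^2)$. Its maximizer is
$$Z^m_\tau=\frac{w_\tau-2\kappa G_{\tau-1}}{2w_\tau-2\kappa^2G_{\tau-1}}\in[0,1/2].$$
Hence $w_\tau/4+(1-\kappa/2)^2G_{\tau-1}\le G_\tau\le w_\tau/4+G_{\tau-1}$. Summing gives the remaining bounds.

(b) By (1), total profit plus waste is the same on all real-valued paths, and constant flow has zero waste. So this common value is the maximum total profit. By Lemma 3.1 and dynamic programming, that maximum is $G_\tau a^2$.

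(c) Player $i$ can always choose the feasible quantity nearest to $(a-\mathbb EU_{-i})/2$. At level $k$ this earns at least $-w_k/(4s_{k-1}^2)\ge-1/2$ in expectation, which gives the lower bound. The upper bound follows from (b) and the lower bounds for the other players. $\square$

**Lemma 3.3 (Extension).** *Any choice of an SPE at each state of level $\tau-1$ extends to an SPE at $(\tau,q)$. In particular, every state has an SPE.*

*Proof.* Restrict the first period to $|u_i|\le M$, where $M\ge2$, and take a mixed Nash equilibrium. In this proof, constants $C$ may depend on anything except $M$. Write $w=w_\tau$.

Choosing $|u_i|\in[1,2]$ with the sign of $a-\mathbb EU_{-i}$ shows that
$$\pi_i\ge w\big(|a-\mathbb EU_{-i}|-4\big)-\tau.$$
Since $\kappa^2G_{\tau-1}\le w/2$, Lemma 3.2(b) gives $\sum_i\pi_i\le C-\frac w4\mathbb EU^2$. Hence $\mathbb EU^2$ and each $|\mathbb EU_{-i}|$ are at most $C$. Independence gives $\operatorname{Var}U_{-i}\le\operatorname{Var}U$, so $\mathbb EU_{-i}^2\le C$.

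By Lemma 3.2(c), any quantity $u_i$ now earns at most $-\frac w2u_i^2+C|u_i|+C$. For large $M$, no quantity outside the restriction is a profitable deviation. $\square$

**One-period estimates.** Measure quantities in units of $a$ and profits in units of $a^2$. Suppose each player's continuation profit is $p\,a'^2$. The profit when everyone plays $z$, and the best profit against a rival total of $Y$, are
$$F_\tau(z,p)=w_\tau z(1-nz)+p(1-\kappa nz)^2,$$
$$D_\tau(Y,p)=\max_{y\in\mathbb R}\big[w_\tau y(1-Y-y)+p(1-\kappa Y-\kappa y)^2\big].$$
Let $0\le p\le G_{\tau-1}/n$ and $w=w_\tau$, so that $2n\kappa p\le w$. The competitive quantity is
$$z^*=z^*_\tau(p)=\frac{w-2\kappa p}{(n+1)w-2n\kappa^2p}\in\Big[\frac1{2n+2},\frac1{n+1}\Big].$$
It solves $wz^*+2\kappa p(1-\kappa nz^*)=\lambda w$, where $\lambda=1-nz^*$. Writing $u_j=z^*a+v_j$ and $S=\sum_jv_j$, we therefore get
$$wu_i(a-U)+p(a-\kappa U)^2=F_\tau(z^*,p)a^2-\lambda waS_{-i}-wv_iS+\kappa^2pS^2. \tag{2}$$
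So a small move has a second-order effect on the mover and a first-order effect on everyone else.

**Lemma 3.4.** *Let $0\le p\le G_{\tau-1}/n$.*

*(a) If $z=z^*-t$ with $0\le t\le1/(6n)$, then*
$$F_\tau(z,p)\ge F_\tau(z^*,p)+wt/6,\qquad D_\tau((n-1)z,p)\le F_\tau(z,p)+2n^2wt^2.$$

*(b) If $y,Y\ge0$ and $y+Y\le2$, then $y$ attains the maximum $D_\tau(Y,p)$ to within $8w$.*

*(c) $D_\tau(1,p)\le(1-\kappa)p$.*

*Proof.* By (2), $F_\tau(z,p)-F_\tau(z^*,p)\ge\lambda(n-1)wt-nwt^2$, and $\lambda(n-1)\ge1/3$. This gives the first inequality.

The maximand defining $D_\tau$ has leading coefficient $-(w-\kappa^2p)\le-w/2$. So a point at which its slope is $m$ is within $m^2/(2w)$ of the maximum. We have $|m|\le(n+1)wt$ in (a) and $|m|\le4w$ in (b).

Finally, $D_\tau(1,p)=(1-\kappa)^2p/(1-\kappa^2p/w)\le(1-\kappa)p$. $\square$

## 4 When Collusion Is Impossible

### 4.1 Static Strategies

We first check that correlation cannot replace adaptivity in our regime. The argument is the familiar one for concave games (compare Even-Dar, Mansour and Nadav, 2009), with a rounding step.

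**Proposition 4.1.** *Every finitely supported coarse correlated equilibrium in static whole-share schedules has expected waste $\Omega(\Delta)$.*

*Proof.* Write $c_i=x_i^\top\mathbf MX$, so that $\mathbf M+\mathbf M^\top=2\alpha I+\kappa\mathbf 1\mathbf 1^\top$. With real trades, the first-order conditions say that each $\mathbf MX+\mathbf M^\top x_i$ is a constant vector. Together with the volume constraints, this is a square linear system. It is nonsingular, because a solution with zero targets satisfies $\alpha(\|X\|^2+\sum_i\|x_i\|^2)=0$.

Let $x^*$ be its solution. Summing over $i$ shows that $X^*$ is geometric with ratio $1-\frac{(n-1)\kappa}{n+1-\kappa}$. Its waste is therefore $\Theta(\kappa^2TV^2)=\Theta(\Delta)$.

Put $v_i=x_i-x_i^*$ and $S=X-X^*$. Then $c_i=c_i(x^*)+x_i^{*\top}\mathbf MS_{-i}+v_i^\top\mathbf MS$. Player $i$ can deviate by adding one uniform number in $[0,1)$ to all partial sums of $x_i^*$ and rounding down. Each resulting trade is unbiased and has variance at most $1/4$. In equilibrium, therefore, $\mathbb E\,v_i^\top\mathbf MS\le\alpha T/4$. Summing over $i$ gives $\mathbb E\|X-X^*\|^2\le nT/4=o(\Delta)$, and the triangle inequality completes the proof. $\square$

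### 4.2 Short Horizons

Define the competitive profit coefficients by $\gamma_1=0$ and $\gamma_\tau=F_\tau(z^*_\tau(\gamma_{\tau-1}),\gamma_{\tau-1})$. By induction, $0\le\gamma_\tau\le G_\tau/n$. The next lemma limits how fast rounding effects can grow.

**Lemma 4.2.** *There is a constant $A=A(n)$ with the following property. If $\delta_\tau:=A^2V^{-2^{1-\tau}}\le1$, then every SPE at every state of level $\tau$ satisfies*
$$|\pi_i-\gamma_\tau a^2|\le\delta_\tau w_\tau(a^2+V).$$

*Proof.* The case $\tau=1$ is trivial. For $\tau\ge2$, put $\delta=\delta_{\tau-1}$ and $w=w_\tau$. Since $\delta_\tau=A\sqrt\delta$, we have $1/V\le\delta\le A^{-2}\le1/(16n)$ for large $A$. Put $H=\delta(a^2+V)\ge1$.

Use (2) with $p=\gamma_{\tau-1}$, and note that $a'^2\le2a^2+2S^2$. By induction, the profit of player $i$ after any first-period outcome is $\gamma_\tau a^2-\lambda waS_{-i}+wJ_i$, where
$$J_i=-v_iS+\theta S^2+e_i,\qquad 0\le\theta\le\frac1{2n},\qquad |e_i|\le2H+2\delta S^2.$$
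She therefore maximizes $\mathbb EJ_i$. Let $m_i=\mathbb ES_{-i}$ and $\Sigma=\mathbb ES^2$. Independence gives $\operatorname{Var}S_{-i}\le\Sigma$. The deviation to the feasible $v_i$ nearest to $-m_i/2$ shows that
$$\mathbb EJ_i\ge\frac{m_i^2-1}4-2H-\delta(m_i^2+1+2\Sigma)\ge\frac{m_i^2}8-3H-2\delta\Sigma.$$
On the other hand,
$$\sum_i\mathbb EJ_i\le-\Sigma/2+2nH+2n\delta\Sigma.$$
Together these give $\Sigma/4+\sum_im_i^2/8\le5nH$. The same two inequalities then give $|\mathbb EJ_i|=O(H)$. Hence
$$|\pi_i-\gamma_\tau a^2|\le w\cdot O(|a|\sqrt H+H)\le A\sqrt\delta\,w(a^2+V).\qquad\square$$

**Divisible shares.** Without rounding, the same induction has $e_i=0$ and yields $\Sigma=m_i=0$. So the divisible game has the unique SPE $u_i=z^*a$, with costs
$$c_i^*=V_iV/s_T-\gamma_Ta_T^2.$$
Its waste is $\Omega(\Delta)$. Indeed, Lemma 3.4(a) with $t=1/(6n)$ gives $G_\tau-n\gamma_\tau\ge w_\tau/36+(1-\kappa)^2(G_{\tau-1}-n\gamma_{\tau-1})$.

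**Theorem 4.3.** *Under Assumption 2.3, every SPE of the whole-share game satisfies*
$$|\mathbb Ec_i-c_i^*|=O\big(2^{-2^{L+1-T}}\Delta\big)\qquad\text{for all }i.$$

*Proof.* We have $\delta_T=A^22^{-2^{L+1-T}}$, $a_T^2\ge V$ and $w_Ta_T^2=O(\Delta)$. Apply Lemma 4.2 if $\delta_T\le1$, and Lemma 3.2(c) otherwise. $\square$

## 5 Constructing Collusive Equilibria

In this section we assume $T\ge L$. Taking $V_0$ large then makes $\kappa$ as small as we wish. We use three scales:
$$\xi=V^{-0.8}\ \ll\ \mu=V^{-0.7}\ \ll\ \zeta=V^{-0.6}.$$
They are the rounding error allowed per period, the margin in incentive constraints, and the size of the initial threat.

**Definition 5.1 (Support).** A state of level $\tau$ with $a\ne0$ *supports* $p\in\mathbb R^n$ if it has an SPE with $|\pi_i/a^2-p_i|\le\tau\xi$ for all $i$. A scalar $p$ stands for the constant vector.

Only the profits are approximate in this definition. The equilibrium is exact.

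### 5.1 The Last Three Periods

Here indivisibility creates the initial threat.

**Lemma 5.2.** *Let $z^*=z_3^*(\gamma_2)$ and $z\in[z^*-\zeta,z^*]$. Every state of level 3 with $V^{0.9}\le|a|\le V^{1.1}$ supports $F_3(z,\gamma_2)$.*

*Proof.* By symmetry, assume $a>0$.

**Step 1: Equilibria at level 2.** Consider any state $(2,r)$, with total $R$ and intercept $a'$. Write
$$R_{-j}/s_2=m_j+f_j,\qquad m_j\in\mathbb Z,\quad f_j\in[0,1),$$
and let $k\in\{0,\dots,n\}$ be the residue of $-R-\sum_jm_j$ modulo $n+1$.

Choose any $k$ players to be *favored*, and let $I_j$ be the indicator that $j$ is favored. Define the integers
$$R'=\frac{nR-\sum_jm_j-k}{n+1},\qquad r_j'=R-m_j-I_j-R'.$$
Then $\sum_jr_j'=R'$. Let player $j$ leave $r_j'$ shares for the last period. Since $s_2=2-\kappa$, the corresponding quantities satisfy
$$U+u_j-a'=R-R_{-j}/s_2-R'-r_j'=I_j-f_j\in[-1,1].$$
Changing $u_j$ by an integer $d$ changes her profit by $-s_2d(d+I_j-f_j)\le0$. So this is an equilibrium.

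Apply (2) with $p=0$. There $S+v_j=I_j-f_j$, so $S=(k-\sum_jf_j)/(n+1)$. The profit of player $i$ is thus
$$\gamma_2a'^2+\frac{s_2a'}{n+1}\phi_i+O(1),\qquad \phi_i=I_i-\frac{2k}{n+1}+\frac2{n+1}\sum_{j\ne i}f_j-\frac{n-1}{n+1}f_i. \tag{3}$$

An equilibrium *against* $i$ is one that favors $i$ only if $k=n$. In it, the first two terms of $\phi_i$ equal
$$g(k):=\mathbf 1[k=n]-\frac{2k}{n+1}.$$
Extend $g$ to $\mathbb Z$ with period $n+1$. Then
$$g(k)-g(k-1)=-\frac2{n+1}+\mathbf 1[k\equiv n]+\mathbf 1[k\equiv0]. \tag{4}$$

**Step 2: Prescribed actions at level 3.** An action of player $j$ is now a choice of $r_j$. Let $\omega=\kappa/(2-\kappa)$, so that $2/s_2=1+\omega$. Increasing $r_j$ by 2 advances $r_j/s_2$ by $\omega$ modulo 1. We can therefore choose $r_j^0$ whose quantity is $za+O(1/\kappa)$ and for which $r_j^0/s_2\in[-3\omega,-2\omega]$ modulo 1.

For $l=0,\dots,2n+1$, choose an integer $t_l\equiv l\pmod2$ with $|t_l-l/\omega|\le1$. Then $t_0=0$, and $t_l/s_2$ is within $\omega/2$ of the integer $(t_l+l)/2$.

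Each player $j\in\{1,2\}$ draws an index $l_j$ and plays $r_j^0+t_{l_j}$. The other players play $r_j^0$. At all these profiles,
$$f_j\in[1-(3n+1)\omega,\ 1-\omega]\qquad\text{for every }j.$$
One player's shift by $t_l$ raises $R+\sum_jm_j$ by
$$t_l+(n-1)\frac{t_l+l}2=(n+1)\frac{t_l+l}2-l. \tag{5}$$
Let $k^0$ be the residue at $r^0$, and put $\nu=(k^0+l_1+l_2)\bmod(2n+2)$. By (5), $k\equiv\nu\pmod{n+1}$.

After a prescribed profile with $\nu\le n$, favor the first $k$ players in the order $(3,\dots,n,1,2)$. If $\nu>n$, use the order $(3,\dots,n,2,1)$. Then $\phi_i=g_i(\nu)+\frac{n-1}{n+1}+O(\kappa)$, where
$$g_1=g+\mathbf 1[\nu=n-1],\qquad g_2=g+\mathbf 1[\nu=2n],\qquad g_i\ge g_1\quad(i\ge3).$$
If player $i$ alone takes an action not prescribed for her, continue with an equilibrium against $i$. After other outcomes, use any SPE.

Now apply (2) at level 3 and add (3). The profit of player $i$ takes the form
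$$\gamma_3a^2-\lambda w_3aS_{-i}+\frac{s_2a}{n+1}\Psi_i,$$
and her action affects only $\Psi_i$. Prescribed actions have $v_j^2=O(\zeta^2a^2+\kappa^{-2})=O(\kappa a)$, and $a'=a+O(\kappa a)-\kappa S$. So $\Psi_i=\phi_i+O(\kappa)$ at prescribed profiles.

After any unilateral deviation by $i$ we have $\Psi_i\le\phi_i+O(\kappa)$. This is because $-w_3v_iS+\kappa^2\gamma_2S^2+O(\kappa|S|)$ is at most $O(S_{-i}^2+1)$, uniformly in $v_i$.

**Step 3: Exact indifference.** We claim that for $i=1,2$, all nontrivial Fourier coefficients $\hat g_i(\chi)=\sum_{\nu=0}^{2n+1}g_i(\nu)\chi^\nu$ are nonzero. If $\chi^{n+1}=-1$, then $\hat g(\chi)=0$, so $|\hat g_i(\chi)|=1$. If $\chi^{n+1}=1$ and $\chi\ne1$, then (4) gives
$$(1-\chi)\hat g_i(\chi)=2(1+\chi^{-1})+(1-\chi)\chi^{-2}=2+\chi^{-1}+\chi^{-2}.$$
This is nonzero because $\chi^{-1}$ and $\chi^{-2}$ cannot both equal $-1$.

Consider the square linear system saying that player 2's probabilities sum to one and make player 1 indifferent among her prescribed actions. For the payoffs $g_1(k^0+l_1+l_2)$, the claim shows that this system is nonsingular, and its solution is uniform. The true payoffs $\Psi_1$ differ from these by a constant plus $O(\kappa)$. So the true system has a solution within $O(\kappa)$ of uniform, which is a probability vector. The same holds with the two players exchanged. They use these distributions.

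Let $\bar g$ be the mean of $g$. Every prescribed action of every player now gives
$$\mathbb E\Psi_i\ge\bar g+\frac1{2n+2}+\frac{n-1}{n+1}-O(\kappa). \tag{6}$$

**Step 4: Other actions.** Fix an action $r_i$ not prescribed for player $i$. She cannot affect $m_i$ or $f_i$. She may, however, move some other $R_{-j}/s_2$ close to an integer, so that the small errors in the shifts change its floor. We show that this does not help her.

For $j\ne i$, let $\bar R_{-j}$ be the value of $R_{-j}$ when the randomizing players other than $i$ draw index 0. Put $\tilde m_i=m_i$ and
$$\tilde m_j=\Big\lfloor\frac{\bar R_{-j}}{s_2}-\omega\Big\rfloor+\sum_{h\in\{1,2\}\setminus\{i,j\}}\frac{t_{l_h}+l_h}2,\qquad \tilde f_j=\frac{R_{-j}}{s_2}-\tilde m_j\in[0,1+2\omega).$$
Let $\tilde k=-R-\sum_j\tilde m_j$. By (5), $\tilde k$ is congruent modulo $n+1$ to a constant plus $\sum_{h\in\{1,2\}\setminus\{i\}}l_h$. Its residue is therefore within $O(\kappa)$ of uniform.

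Let $e=\sum_{j\ne i}(m_j-\tilde m_j)$, a nonnegative integer. Then $k\equiv\tilde k-e$ and $\sum_{j\ne i}f_j=\sum_{j\ne i}\tilde f_j-e$. By (4), $g(\tilde k-e)\le g(\tilde k)+2e/(n+1)$. Substituting in (3) gives $\phi_i\le g(\tilde k)+\frac{n-1}{n+1}+O(\kappa)$. Hence
$$\mathbb E\Psi_i\le\bar g+\frac{n-1}{n+1}+O(\kappa),$$
which is less than the bound in (6) for small $\kappa$.

We have constructed an SPE. Its quantities are $za+O(1/\kappa)$, so $\pi_i/a^2=F_3(z,\gamma_2)+O(1/(\kappa a))$. The error is at most $\xi$. $\square$

### 5.2 Amplifying the Threat

We next define intervals $[\ell_\tau,h_\tau]$ of profits, of width $d_\tau=h_\tau-\ell_\tau$. The lower end will serve as the punishment. Start with
$$\ell_3=\gamma_3,\qquad h_3=F_3(z_3^*(\gamma_2)-\zeta,\gamma_2).$$
Let $b=1/(144n)$ and $\tau_1=\lceil L\rceil+3+\lceil128/b^2\rceil$. For $\tau\ge4$, abbreviate $\ell=\ell_{\tau-1}$, $h=h_{\tau-1}$, $d=d_{\tau-1}$ and $w=w_\tau$. Choose quantities $\underline z\le\overline z$ as follows.

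- If $\tau\le\tau_1$, let $\overline z=z^*_\tau(\ell)$ and $\underline z=\overline z-\frac1{6n}\min\{1,\sqrt{d/w}\}$.
- If $\tau>\tau_1$, let $\overline z=1/(n-1)$ and let $\underline z$ maximize $F_\tau(\cdot,h)$. As in Lemma 3.2(a), $\underline z\in[0,1/(2n)]$.

In both cases, set
$$h_\tau=F_\tau(\underline z,h),\qquad \ell_\tau=D_\tau((n-1)\overline z,\ell)+\mu.$$

**Lemma 5.3.** *The following hold for $3\le\tau\le T$.*

*(a) We have $0\le\ell_\tau\le h_\tau\le G_\tau/n$ and $\ell_\tau\le\tau_1^3$. If $\tau\ge\tau_1$, then $d_\tau=\Omega(\tau^3-\tau_1^3)$.*

*(b) Let $\tau\ge4$, $0\le\beta\le d/4$ and $p\in[\ell_\tau+\beta,h_\tau]$. There are $z\in[0,1/(n-1)]$ and $p'\in[\ell+\beta,h]$ with*
$$p=F_\tau(z,p')\ge D_\tau((n-1)z,\ell)+\beta+\mu.$$

*Proof.* (a) The bounds $\ell_\tau\ge0$ and $h_\tau\le G_\tau/n$ follow inductively from the definitions. We claim that
$$d_\tau\ge(1-\kappa)^2d+\frac1{36n}\min\{w,\sqrt{wd}\}-\mu. \tag{7}$$
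For $\tau\le\tau_1$, this follows from Lemma 3.4(a), since $\ell_\tau=F_\tau(\overline z,\ell)+\mu$. For $\tau>\tau_1$, we have
$$h_\tau\ge F_\tau\big(\tfrac1{2n},h\big)\ge(1-\kappa)h+\frac w{4n},\qquad \ell_\tau\le(1-\kappa)\ell+\mu,$$
by Lemma 3.4(c), and (7) follows again.

Put $e_\tau=d_\tau/w_{\tau+1}$. Since $s_\tau/\tau$ is nonincreasing, $w_\tau/w_{\tau+1}\ge(\tau-1)/(\tau+1)$. Lemma 3.4(a) gives $e_3\ge\zeta/12$. Whenever $e_{\tau-1}\ge1/V$, the term $\mu$ in (7) is at most half the middle term, and so
$$e_\tau\ge(1-2\kappa-2/\tau)\,e_{\tau-1}+b\min\{1,\sqrt{e_{\tau-1}}\}. \tag{8}$$
By induction, $e_\tau\ge bV^{-1/2}$ for $\tau\ge4$. Thus (8) always applies, and $d_\tau\ge4\mu$ for all $\tau\ge3$.

A second induction gives $e_\tau\ge b^2V^{-2^{3-\tau}}$, which is at least $b^2/2$ once $\tau\ge L+3$. At all later levels, since $\kappa$ and $1/\tau$ are small, (8) gives $e_\tau\ge\min\{e_{\tau-1},32\}+b^2/4$. Hence $e_\tau\ge32$ for $\tau\ge\tau_1$.

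For $\tau>\tau_1$, inequality (7) now reads $d_\tau\ge(1-\kappa)^2d_{\tau-1}+\Omega(\tau^2)$. As $(1-\kappa)^{2T}=\Omega(1)$, this gives the bound on $d_\tau$. Finally, $\ell_\tau\le\tau_1^3/12+T\mu\le\tau_1^3$.

(b) Let $z\in[\underline z,\overline z]$. Then $F_\tau(z,h)-F_\tau(z,\ell)\ge3d/4$. Also $D_\tau((n-1)z,\ell)-F_\tau(z,\ell)\le d/4$. This follows from Lemma 3.4(a) when $\tau\le\tau_1$, and from Lemma 3.4(b) and $d\ge32w$ otherwise. Hence
$$F_\tau(z,h)\ge D_\tau((n-1)z,\ell)+d/2. \tag{9}$$

If $p\le F_\tau(\overline z,h)$, take $z=\overline z$. Since $F_\tau(\overline z,\ell+\beta)\le\ell_\tau+\beta\le p$, continuity supplies $p'$. The required inequality is just $p\ge\ell_\tau+\beta$.

Otherwise take $p'=h$, and find $z\in[\underline z,\overline z]$ by continuity. The inequality follows from (9), since $\beta+\mu\le d/2$. $\square$

### 5.3 Adding One Period

The next lemma turns these inequalities into exact equilibria. The parameter $\beta$ allows the punishment to be weaker than planned.

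**Lemma 5.4.** *There is a constant $C_1$ with the following property. Consider a state of level $4\le\tau\le T$ with $|a|\ge V^{0.9}$. Let $z_i\ge0$ with $Z=\sum_iz_i\le2$, and let $p'\in[0,G_{\tau-1}]^n$, $\ell\in[0,G_{\tau-1}/n]$ and $\beta\in[0,\tau^3]$. Put*
$$p_i=w_\tau z_i(1-Z)+p_i'(1-\kappa Z)^2.$$
*The state supports $p$ if the following hold.*

*(i) Every state of level $\tau-1$ with intercept $\rho a$, where $|\rho-1|\le3\kappa$, supports $p'$.*

*(ii) Every state of level $\tau-1$ with intercept $\rho a$, where $\rho\in[1/2,2]$, has an SPE in which every profit is at most $a^2\big[(\ell+\tau\xi)\rho^2+\beta\max\{1,\rho^4\}\big]$.*

*(iii) $p_i\ge D_\tau(Z_{-i},\ell)+(1+C_1\kappa)\beta+\mu$ for all $i$.*

*Proof.* Prescribe the feasible quantity nearest to $z_ia$. If everyone conforms, continue as in (i). Otherwise use (ii) where it applies, and any SPE elsewhere. Rounding changes normalized profits by $O(T^3V^{-0.9})\le\xi$. So conforming gives a normalized profit within $\tau\xi$ of $p_i$. This profit is positive, by (iii) and $D_\tau\ge0$.

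Suppose player $i$ deviates to $ya$. Put $w=w_\tau$, $Y=U_{-i}/a=Z_{-i}+O(V^{-0.9})$ and $\rho=1-\kappa(Y+y)$.

If $\rho\notin[1/2,2]$, then $|y|\ge1/(3\kappa)$ and $|\rho|\le5\kappa|y|$. By Lemma 3.2, her normalized profit is at most
$$w(2|y|-y^2)+\frac w{2\kappa}\cdot25\kappa^2y^2+1<0.$$

If $\rho\in[1/2,2]$, then $\max\{1,\rho^4\}\le1+15\kappa(|y|+3)$. The maximizer $y^*$ in $D_\tau(Y,\ell)$ has $|y^*|\le2$. So her normalized profit is at most
$$D_\tau(Y,\ell)-\frac w2(y-y^*)^2+4\tau\xi+\beta+15\kappa\beta\big(5+|y-y^*|\big).$$
Maximize over $|y-y^*|$, and use $\kappa\beta/w=O(1)$ and $D_\tau(Y,\ell)\le D_\tau(Z_{-i},\ell)+\xi$. For a suitable $C_1$, the result is at most
$$D_\tau(Z_{-i},\ell)+(1+C_1\kappa)\beta+5\tau\xi.$$
Since $\mu\ge6T\xi$, condition (iii) makes the deviation unprofitable. $\square$

### 5.4 Punishments at Every State

With $\beta=0$, each use of Lemma 5.4 shrinks the range of usable intercepts by a factor of two at both ends. This would limit the horizon to $O(\log V)$. To reach polynomial horizons we also need punishments at extreme states. There we play an arbitrary equilibrium for a small fraction of the remaining time. The *total* profit cannot grow much in that time, and no player can lose much, so no player can gain much.

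We first fix the constants, in order.

By Lemma 5.3(a), there is $b_1\in(0,1/2]$ with $\min\{d_{\tau-1},d_\tau\}\ge4b_1\tau^3$ for $2\tau_1<\tau\le T$.

Next, there is a constant $\Lambda\ge1$ with the following *drift property*. If a path from $(\tau,q)$ reaches a level $k\ge\tau/2$ with an intercept larger than $\Lambda|a|$ in absolute value, then its total profit is nonpositive. To see this, let $Q_k$ be the net volume left at level $k$. The waste in the last $k$ periods is at least $\alpha k(Q_k/k-Q/\tau)^2$. Here $|Q_k|/k\ge\Omega(\Lambda|a|/\kappa)$ and $|Q|/\tau\le|a|/\kappa$. Since $\kappa\tau\le K$, the waste is at least $G_\tau a^2$ for large $\Lambda$.

Put $\eta_0=b_1/\Lambda^2$. Choose $\tau_2=O(\tau_1)$ with $\tau_2>2\tau_1$ and $b_1\tau_2^3\ge8n\Lambda^2\tau_1^3$. Choose a constant $N$ with
$$N\ge3+(7+C_1)K,\qquad n\Lambda^4(1-\eta_0/2)^N\le1/4.$$
None of these constants depends on $\varepsilon_0$, and we now set $\varepsilon_0=1/(20(N+4))$. Define
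$$B_\tau(a)=\tau^NV^{-0.1}\Big(V^2+\frac{a^4}{V^2}\Big),\qquad \beta_\tau(a)=\frac{B_\tau(a)}{a^2}.$$
A state is *regular* if $B_\tau(a)\le b_1\tau^3a^2$. Regular states have $V^{0.95}\le|a|\le V^{1.05}$. Also, since $a_T=\Theta(\kappa V/T)$, our choice of $\varepsilon_0$ gives
$$\beta_\tau(a)\le1\qquad\text{whenever }\tau\le T\text{ and }e^{-4K}\le a/a_T\le e^{4K}. \tag{10}$$

**Proposition 5.5.** *The following hold for $3\le\tau\le T$.*

*(A) Every regular state of level $\tau$ supports every $p\in[\ell_\tau+\beta_\tau(a),h_\tau]$.*

*(B) Every state of level $\tau$ has an SPE with $\pi_i\le(\ell_\tau+\tau\xi)a^2+B_\tau(a)$ for all $i$.*

*Proof.* **Levels $\tau\le\tau_2$.** Every state in the window
$$2^\tau V^{0.9}\le|a|\le2^{-\tau}V^{1.1}$$
supports all of $[\ell_\tau,h_\tau]$. For $\tau=3$ this follows from Lemma 5.2 and continuity. The inductive step is Lemmas 5.3(b) and 5.4 with $\beta=0$.

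Since $2^{\tau_2}=(\log V)^{O(1)}$, the window contains all regular states. This proves (A), and it proves (B) inside the window. Outside it, $B_\tau(a)\ge\tau^N4^{-\tau}V^{0.1}a^2\ge2G_\tau a^2$, and also $B_\tau(a)\ge2n\tau$. So (B) follows from Lemma 3.2(c).

**Levels $\tau>\tau_2$, statement (A).** Assume both statements at lower levels. A regular state has $\beta_\tau(a)\le d_{\tau-1}/4$, so Lemma 5.3(b) with $\beta=\beta_\tau(a)$ supplies $z$ and $p'$. We apply Lemma 5.4 with $\ell=\ell_{\tau-1}$ and $\beta=\beta_{\tau-1}(a)$.

Condition (ii) follows from (B), because $B_{\tau-1}(\rho a)\le\max\{1,\rho^4\}B_{\tau-1}(a)$. Condition (iii) holds because
$$\beta_\tau(a)/\beta_{\tau-1}(a)\ge1+N/\tau\ge1+C_1\kappa.$$
For (i), if $|\rho-1|\le3\kappa$, then
$$\beta_{\tau-1}(\rho a)\le(1+7\kappa)\beta_{\tau-1}(a)\le\Big(\frac{\tau-1}\tau\Big)^3\beta_\tau(a).$$
So every such state is regular and supports $p'$.

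**Levels $\tau>\tau_2$, statement (B).** At a regular state, the interval in (A) is nonempty, and we use its lower end.

Now suppose $B_\tau(a)>b_1\tau^3a^2$. Let $\sigma=\tau-\lfloor\eta_0\tau\rfloor$, so that $\tau/2\le\sigma\le(1-\eta_0/2)\tau$. Use the equilibria from (B) at level $\sigma$, and extend them level by level to $\tau$ with Lemma 3.3.

Condition on the play down to level $\sigma$. If some intercept along the way exceeds $\Lambda|a|$ in absolute value, the total profit is nonpositive by the drift property. Otherwise each of these periods contributes at most $\tau^2\Lambda^2a^2/4$ in total, and (B) bounds the continuation. Every other player earns at least $-\tau$, so
$$\pi_i\le\frac{\eta_0\Lambda^2\tau^3a^2}4+2n\Lambda^2\tau_1^3a^2+n\Lambda^4B_\sigma(a)+n\tau.$$
By the choices of $\eta_0$, $\tau_2$, $N$ and $V_0$ respectively, each of the four terms is at most $B_\tau(a)/4$. $\square$

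## 6 The Folk Theorem and the Cost of the Endgame

We can now hold a deviator to a normalized profit of $O(L^3+T^2)$, while cooperation is worth $\Theta(T^3)$. This enforces any division of the gains until shortly before the deadline.

**Theorem 6.1 (Folk Theorem).** *Under Assumption 2.3, the Hausdorff distance, in the maximum norm, between $\mathcal F$ and the set of expected SPE cost vectors is*
$$O\Big(\Big(\frac{\log_2\log_2V}T\Big)^3+\frac1T\Big)\cdot\Delta.$$

*Proof.* In terms of profits, $\mathcal F$ is the simplex $\{\pi\ge0:\sum_i\pi_i\le\Delta\}$. By Lemma 3.2, every SPE lies within $nT=O(\Delta/T)$ of it.

For the converse, let $\sigma=\lceil C(L+T^{2/3})\rceil$ for a large constant $C$. If $\sigma>T$, the bound is trivial, because an SPE exists and $\mathcal F$ has diameter $\Delta$. So assume $\sigma\le T$.

Write the target profit vector as $a_T^2P\theta$, where $P\in[0,G_T]$ and $\theta$ is a probability vector. For $t\in[0,1]$, put $Z_\tau=(1-t)Z^m_\tau+t$ and define
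$$P_1=0,\qquad P_\tau=w_\tau Z_\tau(1-Z_\tau)+(1-\kappa Z_\tau)^2P_{\tau-1}.$$
Then $P_T=G_T$ at $t=0$ and $P_T=0$ at $t=1$. Choose $t$ with $P_T=P$.

The players split these totals according to $\theta$ until $\sigma$ periods remain. That is, we set
$$p_i^\sigma=h_\sigma,\qquad p_i^\tau=w_\tau\theta_iZ_\tau(1-Z_\tau)+(1-\kappa Z_\tau)^2p_i^{\tau-1}\quad(\tau>\sigma).$$
Then $\sum_ip_i^\tau\le G_\tau$ and $p_i^\tau\ge(1-\kappa)^{2T}h_\sigma=\Omega(\sigma^3)$. Moreover,
$$|p_i^T-P\theta_i|\le|h_\sigma-P_\sigma\theta_i|\le\sigma^3.$$

We claim that every state of level $\tau\ge\sigma$ with $a>0$ and $|\ln(a/a_T)|\le4\kappa(T-\tau)$ supports $p^\tau$. For $\tau=\sigma$, this follows from (10) and Proposition 5.5(A).

For $\tau>\sigma$, apply Lemma 5.4 with $z_i=\theta_iZ_\tau$, $\ell=\ell_{\tau-1}$ and $\beta=1$. Condition (i) is the induction hypothesis. Condition (ii) follows from (10) and Proposition 5.5(B). By Lemma 3.4(b) with $y=0$, the right side of (iii) is at most $\tau_1^3+8T^2+O(1)$. This is less than $p_i^\tau$ when $C$ is large.

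So the initial state has an SPE within $(\sigma^3+T\xi)a_T^2$ of the target. Since $\Delta=\Theta(T^3a_T^2)$, this is the stated bound. $\square$

By Lemma 4.2, the last $L-O(1)$ periods are nearly competitive in every equilibrium. The next theorem shows that, to leading order, this endgame is the only unavoidable loss.

**Theorem 6.2.** *Consider games satisfying Assumption 2.3 with $V\to\infty$ and $T/L\to\infty$. Then*
$$\inf_{\mathrm{SPE}}\ \mathbb E\sum_ic_i-\mathrm{OPT}=(1+o(1))\,\frac{(n-1)^2}{12(n+1)^2}\Big(\frac{\kappa V}T\Big)^2(\log_2\log_2V)^3.$$

*Proof.* Put $v=V/T$ and
$$C_n=\frac1{12}-\frac n{3(n+1)^2}=\frac{(n-1)^2}{12(n+1)^2}.$$
We have $\kappa L\to0$. So, uniformly for $\tau=O(L)$,
$$w_\tau=(1+o(1))\tau(\tau-1),\qquad Z_\tau^m=\tfrac12+o(1),\qquad z_\tau^*=\tfrac1{n+1}+o(1).$$
Summing the recursions shows that $G_\tau\sim L^3/12$ and $\gamma_\tau\sim L^3/(3(n+1)^2)$ for $\tau=L+O(1)$. The latter estimate also holds for $\ell_{\tau_1}$, whose recursion differs only by the term $\mu$.

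**Upper bound.** By (10) and Proposition 5.5(A), the initial state supports $h_T$. The corresponding SPE has expected waste at most $(G_T-nh_T+nT\xi)a_T^2$.

For $\tau>\tau_1$ we have $h_\tau\ge F_\tau(Z^m_\tau/n,h_{\tau-1})$, and so
$$G_\tau-nh_\tau\le(1-\kappa Z_\tau^m)^2(G_{\tau-1}-nh_{\tau-1}).$$
By Lemma 3.2(b), the quantities $Z^m_\tau$ generate the constant flow $v$. Therefore
$$a_T\prod_{\tau>\tau_1}(1-\kappa Z^m_\tau)=\frac{\kappa v\tau_1}{s_{\tau_1}}\sim\kappa v.$$
Since $h_{\tau_1}\ge\ell_{\tau_1}$ and $T\xi\to0$, the waste is at most $(1+o(1))C_n\kappa^2v^2L^3$.

**Lower bound.** Choose $\sigma=L-O(1)$ with $\delta_\sigma\le1$. Fix any SPE and any history reaching level $\sigma$, with net volume $\sigma y$ remaining. The intercept there has $|a|\ge\kappa|y|$. By Lemmas 3.2(b) and 4.2, the expected waste of this subgame is at least $H\kappa^2y^2-n\sigma^2V$, where
$$H=G_\sigma-n\gamma_\sigma-n\sigma^2\sim C_nL^3.$$
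Over the last $\sigma$ periods, $\sum_t(X(t)-v)^2=\sigma(y-v)^2+\sum_t(X(t)-y)^2$. So the conditional expected waste of the whole game is at least
$$\min_y\big[\alpha\sigma(y-v)^2+H\kappa^2y^2\big]-n\sigma^2V=\frac{H\kappa^2v^2}{1+H\kappa^2/(\alpha\sigma)}-n\sigma^2V.$$
Here $H\kappa^2/\sigma\to0$ and $\sigma^2V=o(\kappa^2v^2)$, which gives the matching bound. $\square$

Finally, the threshold in Theorem 4.3 is sharp.

**Corollary 6.3.** *Fix $\eta>0$. Under Assumption 2.3, if $T\ge(1+\eta)L$ and $V$ is large in terms of $\eta$, there are two SPE such that every player pays $\Omega_\eta(\Delta)$ less in the first than in the second.*

*Proof.* Lemma 5.3(a) gives $d_T=\Omega_\eta(T^3)$. By (10) and Proposition 5.5(A), the initial state supports both $h_T$ and $\ell_T+1$. $\square$

## 7 Limitations and Future Work

Our results are asymptotic, and we have not optimized the constants. The horizon may be polynomial in $V$, but only with a small exponent. We do not know whether the folk theorem extends to all $T=o(V)$. The experiments of Kearns and Shi, which use five periods and $\kappa$ up to 10, lie outside our regime.

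The construction uses observed individual trades and unrestricted trade sizes. It would be interesting to know what survives when traders see only noisy prices or may only buy. Finally, we show that collusive equilibria exist, not that they are easy to find: their off-path parts rely on Nash's theorem. Whether natural learning algorithms discover threats based on rounding remains open.
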